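# A Short Proof of the Replica Formula for Spherical Boltzmann Machine Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal likelihood of an ensemble of spherical Boltzmann machines is a negative moment of a spin-glass partition function. It was recently computed with the replica method. Here, we prove the resulting formula, freezing included, for all data spectra, regularizations and training temperatures. A negative moment depends only on the probability that the spectrum of the couplings lies below a given level, and one Gaussian change of measure yields that probability. No joint eigenvalue density, higher-rank spherical integral or large deviation principle for eigenvalues is needed. We also derive the order parameters and the phase diagram, and prove the predictions for nearly finite-dimensional data when the number of samples grows with the dimension.

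---

***Introduction.*** Negative moments of a random partition function are dominated by rare samples of high free energy. Tulinski, Fernandez-de-Cossio-Diaz, Cocco and Monasson [1] showed that they also govern ensemble learning. When a Boltzmann machine is trained on $K$ data points at temperature $T$, its posterior is normalized by a moment of order $n=-K/T$. For spherical machines, these authors found a replica symmetric (RS) solution that holds down to a critical replica number $n_c$ and freezes below it, extending the picture known without data [2].

A rigorous proof can be assembled from random matrix theory, as indicated in [1] and developed at the saddle-point level in [3]. It combines Varadhan's lemma and the asymptotics of the partition function [4] with the large deviation principle for the top eigenvalues of a spiked Gaussian matrix. That principle is due to Maïda in rank one [5] and to Guionnet and Husson in rank $r$ [6]. It rests on the Coulomb-gas density, on large deviations of the unperturbed extreme eigenvalues, and on rank-$r$ spherical integrals, evaluated by induction on $r$. An optimization over $r$ ordered outliers then remains.

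We show that these ingredients can be avoided. From random matrix theory we use only the semicircle law with its edge, together with concentration of measure. The data modes decouple in a Gaussian integral, and all phases follow from one concave function of one variable.

Our tools have precedents. Reducing a finite-rank problem to a small matrix of resolvent quadratic forms is classical, and was used for large deviations in [7], through a functional large deviation principle. The change of measure is Cramér's [8]. Lemma 1 below is a uniform version of the solution of the spherical model [4, 9], and its proof uses the Gaussian envelope of [10]. The statement of Lemma 2 also follows from [5, 6]. Our contribution is to notice that this one-sided statement suffices, and to prove it directly.

We first state the result and then draw its consequences for learning. Complete proofs are in the Supplemental Material (SM), where the replica formula occupies Secs. A–C.

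***Model and main result.*** Write a configuration as $\sigma=\sqrt N\,\omega$, with $\omega$ a unit vector of $\mathbb R^N$ and $d\omega$ the uniform probability measure. For a symmetric matrix $J$, set

$$Z(J)=\int d\omega\; e^{\frac N2\omega^\top J\omega},\qquad \Gamma(J)=\langle\omega\omega^\top\rangle ,$$

where $\langle\cdot\rangle$ is the Gibbs average. The data enter through

$$C=\frac1N\sum_{k=1}^K\xi^k\xi^{k\top}=\sum_{k=1}^r\chi_k u_ku_k^\top ,$$

with orthonormal $u_k$ and $\chi_1\ge\dots\ge\chi_r>0$. At regularization $\gamma$, the ensemble is

$$P_T(J)\propto e^{-\frac{N\gamma}{4T}\operatorname{tr}J^2+\frac N{2T}\operatorname{tr}CJ}\,Z(J)^n,\qquad n=-K/T. \tag{1}$$

Let $s=T/\gamma$ and $\theta_k=\chi_k/\gamma$. The exponential factor in (1) is proportional to the law $\rho$ of $J=W+\sum_k\theta_ku_ku_k^\top$. Here $W$ belongs to the Gaussian orthogonal ensemble (GOE), with $\operatorname{Var}W_{ij}=s(1+\delta_{ij})/N$. With the tempered prior normalized to one, the marginal likelihood is

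$$Y=e^{\frac N{4s}\sum_k\theta_k^2}\;\overline{Z(J)^n}, \tag{2}$$

where the bar is the average over $\rho$.

The RS functional of [1], with $d$ magnetized modes, reads

$$\Phi_{\rm RS}=\sum_{k}\frac{\theta_k^2}{4s}+(n-d)\Big[\frac{s\nu^2}4+\frac{\ln\nu}2\Big]+\sum_{k\le d}\Big[\frac{s\nu_k^2}4+\frac{\theta_km_k^2}2+\frac{\ln(\nu_k-m_k^2)}2\Big]. \tag{3}$$

Here $\nu_k$ and $\nu$ are the eigenvalues of the replica overlap matrix, subject to $\sum_{k\le d}\nu_k+(n-d)\nu=n$. For $n<0$, the variables $\nu_k$ and $m_k^2$ may be negative. The stationary point is selected by

$$\gamma/\chi_d<\nu\le\min\{\gamma/\chi_{d+1},\sqrt{\gamma/T}\}, \tag{4}$$

with $\chi_0=\infty$ and $\chi_{r+1}=0$. Freezing is predicted below

$$n_c=-\sum_k\frac{(\chi_k-\sqrt{\gamma T})_+}{T-\sqrt{\gamma T}}\quad(T>\gamma),\qquad n_c=-\infty\quad(T\le\gamma). \tag{5}$$

Let $G(\mu)=\int\frac{{\rm sc}(dx)}{\mu-x}$, where sc is the semicircle law on $[-2\sqrt s,2\sqrt s]$. On $[2\sqrt s,\infty)$, $G$ decreases from $1/\sqrt s$ to $0$ and satisfies $\mu=sG+1/G$. Define

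$$g(\mu)=\frac{\mu-1}2-\frac12\int\ln(\mu-x)\,{\rm sc}(dx),\qquad \Omega_k(\mu)=\frac1{2s}\int_\mu^\infty\Big(\theta_k-\frac1{G(z)}\Big)_+dz .$$

**Theorem 1.** *Fix $\gamma,T>0$ and $\chi_1,\dots,\chi_r$, and let $N\to\infty$.*

*(a) For every real $n<0$, $\frac1N\ln Y$ converges to*

$$\Phi(n)=\sum_k\frac{\theta_k^2}{4s}+\max_{\mu\ge2\sqrt s}\Psi(\mu),\qquad \Psi=n\,g-\sum_k\Omega_k . \tag{6}$$

*The maximizer $\mu_*$ is unique. For $n\ge n_c$, $\Phi(n)$ is the value of (3) at its only stationary point obeying (4). For $n<n_c$, $\Phi(n)=\Phi(n_c)+(n-n_c)\Phi'(n_c)$, with limits from the left if $n_c=0$.*

*(b) Take $n=-K/T$, and let $\mathbb E$ be the average over $P_T$. Let $\nu_0\in(0,1]$ be the unique root of*

$$K(1-\nu_0)=\sum_k(\chi_k-\gamma/\nu_0)_+ . \tag{7}$$

*Then $\nu:=G(\mu_*)=\min\{\nu_0,\sqrt{\gamma/T}\}$, and the free energy $f=-\frac1N\ln Z$ tends to $-g(\mu_*)$ in $P_T$-probability. With $a_k=(\chi_k-\gamma/\nu)_+$, and $\sigma,\sigma'$ two independent samples of the same model,*

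$$\frac{\mathbb E\langle(u_k\cdot\sigma)^2\rangle}N\to\frac{a_k}K\Big(1-\frac{T\nu}{\chi_k}\Big), \tag{8}$$

$$\frac{\mathbb E\langle(\sigma\cdot\sigma')^2\rangle}{N^2}\to\frac{T(1-\nu)^2+\frac1K\sum_ka_k^2}{K+T}. \tag{9}$$

The proof of (a) has three steps.

(i) Up to $o(1)$, $\frac1N\ln Z$ is a minimum over levels $\mu$ above the spectrum of $J$ (SM Sec. A). As $n<0$, $Z^n$ is a maximum over these levels. At exponential order, this maximum commutes with the average over $J$.

(ii) The spectrum lies below $\mu$ with probability $e^{-N\sum_k\Omega_k(\mu)+o(N)}$. The event amounts to the positivity of an $r\times r$ Schur complement, and one tilt of its diagonal gives both bounds (SM Sec. B).

(iii) The equation $\Psi'=0$ is the spherical constraint on the replicas. Freezing occurs when $\mu_*$ reaches the endpoint $2\sqrt s$ (SM Sec. C).

The right side of (8) equals $m_k^2/n$ in every phase. This corrects one detail of [1]. In the frozen phase, SM Sec. B of that work divides $m_k^2$ by $n_c$, whereas the projection under $P_T$ is obtained by dividing by $n$.

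***One-dimensional case.*** Let $r=1$, $\chi=\chi_1$ and $u=u_1$. By Theorem 1, the ensemble freezes above $T_c=\gamma/\nu_0^2$. To measure alignment with the ground state, we project $\sigma/\sqrt N$ and $u$ on the eigenvectors of $J$ whose eigenvalues lie within $\delta$ of the largest. Call $w_\sigma$ and $w_u$ the mean squared norms of these projections, as $N\to\infty$ and then $\delta\to0$. SM Sec. E gives the five phases of [1]:

| Phase | Region | $d$ | $w_\sigma$ | $w_u$ |
|---|---|---|---|---|
| Red | $\chi<\sqrt{\gamma T},\ T<\gamma$ | 0 | $0$ | $0$ |
| Purple | $\sqrt{\gamma T}<\chi<\gamma$ | 0 | $0$ | $1-\gamma T/\chi^2$ |
| Orange | $\chi<\sqrt{\gamma T},\ T>\gamma$ | 0 | $1-\sqrt{\gamma/T}$ | $0$ |
| Blue | $\chi>\gamma,\ T<T_c$ | 1 | $1-\nu_0$ | $1-T\nu_0/\chi$ |
| Green | $T_c<T<\chi^2/\gamma$ | 1 | $1-\sqrt{\gamma/T}$ | $1-\sqrt{\gamma T}/\chi$ |

In the purple and blue phases, the top eigenvector alone carries these weights. In the frozen phases, (9) is smaller than $w_\sigma^2$, so several eigenvectors share the weight of $\sigma$.

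For normalized data, $\chi=K$, and $T_c=K$ when $\gamma<K$. In the blue and green phases, the mean log-likelihood per spin of the training data minus that of generated data then tends to $\frac12(1-T/K)$. Overfitting thus ends exactly at freezing.

***Multidimensional case and cascade of transitions.*** By (8), mode $k$ is magnetized if and only if $\nu>\gamma/\chi_k$. Comparing the two sides of (7) at $\gamma/\chi_k$ turns this condition into

$$\gamma<\min\Big\{\frac{\chi_k^2}T,\ \chi_k\Big[1-\frac1K\sum_{l<k}(\chi_l-\chi_k)\Big]\Big\}. \tag{10}$$

These are the transition lines of the cascade. For $k=D+1$, the second entry is the threshold $\gamma_c$ of [1].

***Posterior predictive.*** The density that the ensemble assigns to a test point $\xi'$ is $\mathbb E[e^{\xi'^\top J\xi'/2}/Z]$. It is the ratio of two quantities of the form (2). The numerator has $\sqrt T\xi'$ added to the data and $n$ replaced by $n-1$. Theorem 1(a) imposes no relation between $n$ and the data, so it applies to both. The log-density per spin therefore tends to the difference of two values of $\Phi$, which is the formula used in [1] to optimize $T$.

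***Nearly finite-dimensional data.*** We now let $K$ grow with $N$. Suppose that the data lie on the sphere on average, i.e. $\operatorname{tr}C=K$. For fixed $D$, put

$$\delta_K=1-\frac1K\sum_{k\le D}\chi_k,\qquad p_k=\mathbb E\,u_k^\top\Gamma u_k,\qquad \tilde q=1-\sum_{k\le D}p_k .$$

**Theorem 2.** *(a) There is a sequence $\eta_N\to0$ such that, for $N$ above a universal constant and for all such data and all $K,\gamma,T$,*

$$\mathbb E\operatorname{tr}\Big(\Gamma-\frac CK\Big)^2\le\frac{T+\gamma(1+\eta_N)}K. \tag{11}$$

*(b) Fix $\gamma$ and $T$, and let $N,K\to\infty$ at any relative rate. Suppose that $\liminf\chi_D/K>0$ and $\delta_K=O(K^{-1/2})$. Then, uniformly in $k$, $p_k=\frac1K(\chi_k-\gamma/\nu_0)_++o(K^{-1/2})$, with $\nu_0$ given by (7).*

Both regimes of [1] follow, in particular when $K$ is proportional to $N$.

*(i) Thick slab, $\delta_K\gg K^{-1/2}$.* Part (a) gives $p_k=\chi_k/K+O(K^{-1/2})$, hence $\tilde q\sim\delta_K$.

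*(ii) Thin slab, $\delta_K=O(K^{-1/2})$.* For $\gamma>\gamma_c$, exactly $D$ terms contribute to (7). Part (b) gives $\tilde q\sim\nu_0=\frac12\big(\delta_K+\sqrt{\delta_K^2+4D\gamma/K}\big)$.

***Perspectives.*** The argument relies on the sign of the replica number. It covers every learning ensemble, but does not address positive moments, which probe the opposite tail of the free energy. Log-concavity of the posterior and integration by parts, used in SM Secs. D and F, are also available for binary machines. Finding a substitute for Lemma 1 in that setting remains open.

### References

[1] T. Tulinski, J. Fernandez-de-Cossio-Diaz, S. Cocco and R. Monasson, *Replica theory of spherical Boltzmann machine ensembles*, arXiv:2604.17936 (2026).

[2] M. Pastore, A. Di Gioacchino and P. Rotondo, Phys. Rev. Res. **1**, 033116 (2019).

[3] T. Tulinski, S. Cocco, R. Monasson and J. Fernandez-de-Cossio-Diaz, *Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models*, arXiv:2605.09031 (2026).

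[4] A. Guionnet and M. Maïda, J. Funct. Anal. **222**, 435 (2005).

[5] M. Maïda, *Large deviations for the largest eigenvalue of rank one deformations of Gaussian ensembles*, arXiv:math/0609738.

[6] A. Guionnet and J. Husson, *Asymptotics of k dimensional spherical integrals and applications*, arXiv:2101.01983.

[7] F. Benaych-Georges, A. Guionnet and M. Maïda, *Large deviations of the extreme eigenvalues of random deformations of matrices*, arXiv:1009.0135.

[8] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications* (Springer, 1998).

[9] T. H. Berlin and M. Kac, Phys. Rev. **86**, 821 (1952); J. M. Kosterlitz, D. J. Thouless and R. C. Jones, Phys. Rev. Lett. **36**, 1217 (1976).

[10] J. T. Kent, A. M. Ganeiber and K. V. Mardia, J. Comput. Graph. Stat. **27**, 291 (2018).

[11] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).

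---

# Supplemental Material

## Notations and standard facts

We write $\mathbb P$ for probabilities under $\rho$, $\lambda_1\ge\dots\ge\lambda_N$ for the eigenvalues of $J$, and $J\prec\mu$ for $\lambda_1<\mu$. The operator norm is $\|\cdot\|$. Gradients and Lipschitz constants of functions of matrices refer to the Frobenius norm. We use two textbook facts.

**(F1)** [11, Sec. 2.1] In probability, the empirical spectral law of $W$ converges weakly to sc, and $\lambda_1(W)\to2\sqrt s$.

**(F2)** [11, Secs. 2.3 and 4.4] Under a density proportional to $e^{-U}$ with $\operatorname{Hess}U\ge\alpha>0$, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-\alpha t^2/2}$.

Fact (F2) applies to $\rho$ with $\alpha=N/2s$. It applies to $P_T$ with the same $\alpha$, because $\ln Z$ is convex and $n<0$.

Let $\varphi$ be Lipschitz. By the Hoffman–Wielandt inequality, $\frac1N\operatorname{tr}\varphi(J)$ is $O(N^{-1/2})$-Lipschitz in $J$. In particular, the spikes do not affect its limit. Its mean converges by (F1), since $\frac1N\overline{\operatorname{tr}W^2}$ is bounded. Hence, for each $\varepsilon>0$ and some $c>0$,

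$$\mathbb P\Big(\Big|\frac1N\operatorname{tr}\varphi(J)-\int\varphi\,d\,{\rm sc}\Big|>\varepsilon\Big)=O(e^{-cN^2}). \tag{S1}$$

The same bound holds for a GOE block of size $N-r$.

Finally, let $t_k(\mu)$ be the length of the interval on which the integrand of $\Omega_k$ is positive:

$$t_k(\mu)=\begin{cases}\theta_k+\dfrac s{\theta_k}-\mu=\Big(\theta_k-\dfrac1{G(\mu)}\Big)\Big(1-\dfrac{sG(\mu)}{\theta_k}\Big)&\text{if }\theta_kG(\mu)>1,\\[1ex] 0&\text{otherwise.}\end{cases} \tag{S2}$$

Note that $\partial\Omega_k/\partial\theta_k=t_k/2s$.

## A. Partition function of a single model

For $\mu>\lambda_1$, let

$$g_J(\mu)=\frac{\mu-1}2-\frac1{2N}\ln\det(\mu-J).$$

This function is convex, and $g_J'\le\frac12$. Its minimizer $\mu_J$ solves $\operatorname{tr}(\mu_J-J)^{-1}=N$, so $\lambda_1<\mu_J\le\lambda_1+1$.

**Lemma 1.** *There is a sequence $\varepsilon_N\to0$ such that, for large $N$ and every symmetric $J$,*

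$$g_J(\mu_J)-\varepsilon_N\le\tfrac1N\ln Z(J)\le g_J(\mu_J).$$

*Proof.* Work in an eigenbasis of $J$. The weights $\pi_i=1/[N(\mu_J-\lambda_i)]$ sum to one. Let $x_i=\sqrt{\pi_i}\,\zeta_i$, with independent standard Gaussians $\zeta_i$. Integrating over the radius shows that $\omega=x/|x|$ has density $\det(\mu_J-J)^{1/2}\,y^{-N/2}$ with respect to $d\omega$, where

$$y=\omega^\top(\mu_J-J)\,\omega=\frac{\frac1N\sum_i\zeta_i^2}{\sum_i\pi_i\zeta_i^2}.$$

Therefore

$$Z(J)=e^{N\mu_J/2}\int d\omega\,e^{-Ny/2}=e^{Ng_J(\mu_J)}\;\mathbb E_\zeta\big[(y\,e^{1-y})^{N/2}\big].$$

The upper bound follows from $ye^{1-y}\le1$.

For the lower bound, fix $\delta<1/8$ and take $N\ge\delta^{-3}$. At most $\delta^{-3}$ indices have $\pi_i>\delta^3$. With a probability at least $c_\delta>0$, depending on $\delta$ only, all of them satisfy $|\zeta_i^2-1|\le\delta$.

Over the other indices, the sums $\sum\pi_i(\zeta_i^2-1)$ and $\frac1N\sum(\zeta_i^2-1)$ each have variance at most $2\delta^3$. By Chebyshev's inequality, both lie in $[-\delta,\delta]$ with probability at least $1-4\delta\ge\frac12$.

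On these two independent events, the numerator and denominator of $y$ are within $2\delta$ of $1$. The expectation is thus at least $\frac12c_\delta e^{-O(\delta^2)N}$, uniformly in $J$. As $\delta$ is arbitrary, the lemma follows. ∎

## B. Probability that the spectrum lies below a level

**Lemma 2.** *For $\mu>2\sqrt s$, $\ \frac1N\ln\mathbb P(J\prec\mu)\to-\sum_k\Omega_k(\mu)$.*

*Proof.* In an orthonormal basis starting with $u_1,\dots,u_r$, write

$$J=\begin{pmatrix}A&B^\top\\B&H\end{pmatrix}.$$

The entries $A_{kl}$ with $k\le l$, the columns $b_k$ of $B$ and the GOE block $H$ are independent. We have $A_{kk}\sim\mathcal N(\theta_k,2s/N)$ and $b_k\sim\mathcal N(0,\frac sNI)$. The event $J\prec\mu$ holds if and only if $H\prec\mu$ and

$$S=\mu-A-B^\top RB\succ0,\qquad R=(\mu-H)^{-1}.$$

Condition on $H$, with $H\prec\mu$. For numbers $\tau_k\ge0$, tilt the law of $(A,B)$ by $e^{NX}$, where $X=\frac1{2s}\sum_k\tau_kS_{kk}$. Under the tilted law $\widetilde{\mathbb P}$, the variables remain independent and Gaussian. The off-diagonal $A_{kl}$ are unchanged, while

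$$A_{kk}\sim\mathcal N\big(\theta_k-\tau_k,\tfrac{2s}N\big),\qquad b_k\sim\mathcal N\big(0,\tfrac sN(1+\tau_kR)^{-1}\big).$$

We obtain the exact identity

$$\mathbb P(J\prec\mu\mid H)=e^{NL(H)}\;\widetilde{\mathbb E}\big[\mathbf 1_{S\succ0}\,e^{-NX}\big], \tag{S3}$$

in which the Gaussian normalization is

$$L(H)=\sum_k\Big[\frac{\tau_k(\mu-\theta_k)}{2s}+\frac{\tau_k^2}{4s}-\frac1{2N}\operatorname{tr}\ln(1+\tau_kR)\Big].$$

Replace the spectrum of $H$ by the semicircle and use $z-sG(z)=1/G(z)$. Then $L(H)$ becomes

$$\ell(\tau)=\frac1{2s}\sum_k\int_\mu^{\mu+\tau_k}\Big(\frac1{G(z)}-\theta_k\Big)dz .$$

At $\tau_k=t_k(\mu)$, this equals $-\sum_k\Omega_k(\mu)$.

*Upper bound.* Take $\tau_k=t_k(\mu)$. If $S\succ0$ then $X\ge0$, so the expectation in (S3) is at most one. The function $x\mapsto\ln(1+\frac{\tau_k}{\mu-x})$ increases on $x<\mu$. It is therefore at least its value at $\min(x,2\sqrt s)$, which is a Lipschitz function of $x$. By (S1), $L(H)\le\ell(\tau)+\varepsilon$ outside an event of probability $O(e^{-cN^2})$.

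*Lower bound.* Take $\tau_k=t_k(\mu)+\delta$ with $\delta>0$. By (F1), with probability tending to one, $H\prec\mu$ and $\|R\|$ is bounded. Moreover, $L(H)\to\ell(\tau)$ in probability. Under $\widetilde{\mathbb P}$, each entry of $S$ then has variance $O(1/N)$. The off-diagonal entries are centered, and

$$\widetilde{\mathbb E}S_{kk}=\mu+\tau_k-\theta_k-\frac sN\operatorname{tr}(\mu+\tau_k-H)^{-1}\to\frac1{G(\mu+\tau_k)}-\theta_k>0 .$$

So $S\succ0$ with tilted probability tending to one, and $X$ converges in probability to

$$x_\delta=\frac1{2s}\sum_k\tau_k\Big(\frac1{G(\mu+\tau_k)}-\theta_k\Big).$$

By (S3), $\liminf\frac1N\ln\mathbb P(J\prec\mu)\ge\ell(\tau)-x_\delta$. For each $k$, either $t_k=0$ or $1/G(\mu+t_k)=\theta_k$. Hence $x_\delta\to0$ as $\delta\to0$, which concludes the proof. ∎

## C. Marginal likelihood: proof of Theorem 1(a)

The derivative

$$\Psi'(\mu)=\frac n2\big(1-G(\mu)\big)+\frac1{2s}\sum_k\Big(\theta_k-\frac1{G(\mu)}\Big)_+ \tag{S4}$$

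is strictly decreasing and tends to $n/2<0$. Thus $\Psi$ has a unique maximizer $\mu_*$.

### The limit

Let $\mu\ge2\sqrt s+\varepsilon$, and apply (S1) to $\varphi(x)=\ln\max(\mu-x,\varepsilon)$. Outside an event of probability $O(e^{-cN^2})$,

$$J\prec\mu-\varepsilon\quad\Longrightarrow\quad|g_J(\mu)-g(\mu)|\le\varepsilon/2. \tag{S5}$$

*Lower bound.* Lemma 1 gives $Z\le e^{Ng_J(\mu)}$ whenever $J\prec\mu$. Hence, for $\mu>2\sqrt s+\varepsilon$,

$$\overline{Z^n}\ge e^{nN(g(\mu)+\varepsilon)}\big[\mathbb P(J\prec\mu-\varepsilon)-O(e^{-cN^2})\big].$$

Apply Lemma 2, let $\varepsilon\to0$ and optimize over $\mu$. As $\Psi$ is continuous, $\liminf\frac1N\ln\overline{Z^n}\ge\Psi(\mu_*)$.

*Upper bound.* Jensen's inequality gives $Z\ge e^{\operatorname{tr}J/2}$, and $\operatorname{tr}J\sim\mathcal N(\sum_k\theta_k,2s)$. Thus $\overline{Z^{2n}}$ is bounded in $N$. By Cauchy–Schwarz, every event $\mathcal B$ satisfies

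$$\overline{Z^n\mathbf 1_{\mathcal B}}=O\big(\mathbb P(\mathcal B)^{1/2}\big). \tag{S6}$$

Let $\mathcal B$ be the event that $\lambda_1\notin[2\sqrt s-\varepsilon,\Lambda]$, or that (S5) fails at a point of the finite grid $\varepsilon\mathbb Z\cap[2\sqrt s+\varepsilon,\Lambda+1+3\varepsilon]$. By (S1) and (F2), $\mathbb P(\mathcal B)$ decays at an exponential rate that tends to infinity with $\Lambda$. We take $\Lambda$ so large that (S6) is negligible against $e^{N\Psi(\mu_*)}$ at exponential order.

Outside $\mathcal B$, assign to $J$ the grid point $\mu\in[\mu_J+2\varepsilon,\mu_J+3\varepsilon)$. Then $J\prec\mu-\varepsilon$. Lemma 1, (S5) and $g_J'\le\frac12$ give, for large $N$,

$$\big|\tfrac1N\ln Z-g(\mu)\big|\le3\varepsilon. \tag{S7}$$

By Lemma 2, the matrices assigned to $\mu$ contribute to $\overline{Z^n}$ at most

$$e^{nN(g(\mu)-3\varepsilon)}\,\mathbb P(J\prec\mu)=e^{N(\Psi(\mu)+3|n|\varepsilon+o(1))}. \tag{S8}$$

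Summing over the grid and letting $\varepsilon\to0$ proves (6).

### Identification with the replica solution

With $G=G(\mu)$, we have

$$g=\frac{\mu-1}2-\frac{sG^2}4+\frac{\ln G}2,\qquad \Omega_k=\frac{(\mu-\theta_k)^2}{4s}-\frac{sG^2}4+\frac{\ln(\theta_kG)}2\quad\text{if }\theta_kG>1. \tag{S9}$$

In the first identity, both sides have derivative $(1-G)/2$, and their difference vanishes at infinity. In the second, both sides vanish at $\theta_k=1/G$ and have $\theta_k$-derivative $t_k/2s$.

Add the Lagrange term $-\frac\mu2\big[\sum_{k\le d}\nu_k+(n-d)\nu-n\big]$ to (3). Stationarity in $\nu$, $\nu_k$ and $m_k^2$ reads

$$\mu=s\nu+\frac1\nu,\qquad \nu_k=\frac{\mu-\theta_k}s,\qquad m_k^2=\nu_k-\frac1{\theta_k}.$$

Condition (4) then says that $\nu=G(\mu)$ and $d=\#\{k:\theta_k\nu>1\}$. In particular, $m_k^2=-t_k/s$.

Since $\nu_k-\nu=-(\theta_k-1/\nu)/s$, the constraint is exactly $\Psi'(\mu)=0$. Substitute the stationary values in (3) and in the Lagrange term. By (S9), the terms proportional to $n$ give $ng(\mu)$, and each mode $k\le d$ gives $-\Omega_k(\mu)$. So the selected stationary point exists precisely when $\Psi'$ has a zero. It is then unique, and its value is (6).

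A zero exists if and only if $\Psi'(2\sqrt s)\ge0$. By (S4) with $G=1/\sqrt s$, this means $n\ge n_c$. For $n\le n_c$, we have $\mu_*=2\sqrt s$, so $\Phi$ is affine with slope $g(2\sqrt s)$. Finally, $\Phi'(n)=g(\mu_*)$ for all $n<0$ by the envelope theorem, the maximizer being unique. This proves the freezing rule. ∎

*Remark.* The same estimates give the rate function of the free energy. Let $\mu>2\sqrt s$ with $G(\mu)<1$, so that $g'(\mu)>0$. By (S5) and (S7), up to negligible events, $\{f\ge-g(\mu)\}$ lies between $\{J\prec\mu-\delta\}$ and $\{J\prec\mu+\delta\}$ for any small $\delta>0$. Its rate is therefore $\sum_k\Omega_k(\mu)$. Values $f>-\min g+\delta$ are superexponentially unlikely.

## D. Order parameters: proof of Theorem 1(b)

For $n=-K/T$, Eq. (S4) becomes $2T\Psi'=\sum_k(\chi_k-\gamma/G)_+-K(1-G)$. This gives $\nu=\min\{\nu_0,1/\sqrt s\}$.

By (S8), grid points at a fixed distance from $\mu_*$ carry an exponentially small fraction of $\overline{Z^n}$ once $\varepsilon$ is small. With (S7), it follows that $\mu_J\to\mu_*$ and $f\to-g(\mu_*)$ in $P_T$-probability. By (S1) and (S6), the semicircle law also holds under $P_T$.

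The map $J\mapsto\mu_J$ is monotone and commutes with adding multiples of the identity, so it is 1-Lipschitz. By (F2), $\mathbb E\mu_J\to\mu_*$ as well.

**Lemma 3 (equipartition).** *The matrix $\Gamma(J)$ is diagonal in an eigenbasis of $J$. For large $N$ and every $J$, its entries satisfy*

$$\sum_i\Big|(\mu_J-\lambda_i)\Gamma_{ii}-\frac1N\Big|\le\eta_N:=3\sqrt{\varepsilon_N}.$$

*In particular, $|\operatorname{tr}J\Gamma-\mu_J+1|\le\eta_N$.*

*Proof.* The first claim follows from the symmetries $\omega_i\to-\omega_i$. Let $V$ be diagonal with entries $\pm1$. Set $h=\sqrt{\varepsilon_N}\le\frac12$ and $J'=J+h(\mu_J-J)V$, so that $\mu_J-J'=(\mu_J-J)(1-hV)\succ0$. Jensen's inequality and Lemma 1 give

$$h\operatorname{tr}(\mu_J-J)V\Gamma\le\frac2N\ln\frac{Z(J')}{Z(J)}\le2g_{J'}(\mu_J)-2g_J(\mu_J)+2\varepsilon_N\le\frac hN\operatorname{tr}V+h^2+2\varepsilon_N .$$

The last step uses $-\ln(1-x)\le x+x^2$ for $|x|\le\frac12$. Divide by $h$ and optimize the signs in $V$. ∎

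Write $P_T\propto e^{-U}$. Since $\nabla\ln Z=\frac N2\Gamma$, we have $\nabla U=\frac N{2T}(\gamma J-C+K\Gamma)$. The derivative of $\Gamma$ is $\frac N2$ times the Gibbs covariance of $\omega\omega^\top$, so $\operatorname{div}\Gamma=\frac N2(1-\operatorname{tr}\Gamma^2)$. Integration by parts against a constant field, and then against $\Gamma$, yields

$$\gamma\,\mathbb EJ=C-K\,\mathbb E\Gamma, \tag{S10}$$

$$\mathbb E\operatorname{tr}\big[(\gamma J-C+K\Gamma)\Gamma\big]=T\,(1-\mathbb E\operatorname{tr}\Gamma^2). \tag{S11}$$

At fixed $n$, $\frac1N\ln Y$ is a log-Laplace transform in $\chi_k$. It is therefore convex, with derivative $\mathbb E\,u_k^\top Ju_k/2T$. By the envelope theorem, its limit (6) has derivative $(\theta_k-t_k(\mu_*))/2T$. Derivatives of convex functions converge wherever the limit is differentiable, so

$$\mathbb E\,u_k^\top Ju_k\to\theta_k-t_k(\mu_*). \tag{S12}$$

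By (S10), $\mathbb E\,u_k^\top\Gamma u_k\to\gamma t_k/K$. In view of (S2), this is (8).

The left side of (9) is $\mathbb E\operatorname{tr}\Gamma^2$. By (S11), Lemma 3 and (8),

$$(K+T)\,\mathbb E\operatorname{tr}\Gamma^2\to T-\gamma(\mu_*-1)+\frac1K\sum_ka_k\Big(a_k+\frac\gamma\nu-T\nu\Big).$$

Here $T-\gamma(\mu_*-1)=(1-\nu)(T-\gamma/\nu)$. Moreover, either $\sum_ka_k=K(1-\nu)$ or $\gamma/\nu=T\nu$. In both cases the limit is $T(1-\nu)^2+\frac1K\sum_ka_k^2$. ∎

## E. Alignment with the ground state

For $\beta>0$, put $\kappa_\beta=\mu_{\beta J}/\beta>\lambda_1$, and suppose that $\kappa_\beta\to\kappa$ in $P_T$-probability. Apply Lemma 3 to $\beta J$. The weight that $\Gamma(\beta J)$ gives to the eigenvalues below $\lambda_1-\delta$ is

$$\frac1{\beta N}\sum_{\lambda_i<\lambda_1-\delta}\frac1{\kappa_\beta-\lambda_i}+O(\eta_N/\delta).$$

With probability tending to one, the sum is at least its restriction to $\lambda_i<2\sqrt s-2\delta$. It is at most $\sum_i1/\max(\kappa_\beta-\lambda_i,\delta)$. By the semicircle law, the weight tends to $G(\kappa)/\beta$ as $N\to\infty$ and then $\delta\to0$. Taking $\beta=1$ gives $w_\sigma=1-\nu$, for any $r$.

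Now let $r=1$ and $\beta=\chi/T=\theta/s$. In (1), only the factor $e^{N\beta u^\top Ju/2}$ breaks rotational invariance. Given the spectrum, the coordinates of $u$ in the eigenbasis of $J$ therefore follow the Gibbs law of $\beta J$.

Lemma 3 then gives $\mathbb E\,u^\top Ju=\mathbb E\kappa_\beta-1/\beta+o(1)$. By (S12) and (F2), $\kappa_\beta$ converges in probability to $\kappa=\theta+s/\theta-t_1(\mu_*)$. If $d=1$, then $\kappa=\mu_*$. If $d=0$, then $G(\kappa)=\min(1/\theta,\theta/s)$. Hence

$$w_u=1-\frac{G(\kappa)}\beta=\begin{cases}1-T\nu/\chi,&d=1,\\(1-\gamma T/\chi^2)_+,&d=0,\end{cases}$$

which completes the table.

The upper bound of Lemma 2 was proved conditionally on $H$. Imposing $\lambda_1(H)>2\sqrt s+\delta$ therefore multiplies (S8) by a factor $e^{-cN}$, by (F1) and (F2), with $c$ independent of $\varepsilon$. By interlacing, $\lambda_2\le\lambda_1(H)\le2\sqrt s+o(1)$ in $P_T$-probability. In the purple and blue phases, $\kappa>2\sqrt s$ for both values of $\beta$. The computation above then applies to the sum over all $i\ge2$, and the remaining weight belongs to the top eigenvector.

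Lastly, take $\chi=K$ and $d=1$. The gap between the mean log-likelihoods per spin is

$$\tfrac12\mathbb E\big[u^\top Ju-\operatorname{tr}J\Gamma\big]\to\tfrac12\big[(\mu_*-s/\theta)-(\mu_*-1)\big]=\tfrac12(1-T/K).$$

## F. Growing number of data: proof of Theorem 2

*Part (a).* By (S10), the last factor $\Gamma$ on the left of (S11) may be replaced by $\Gamma-C/K$. This gives

$$K\,\mathbb E\operatorname{tr}\Big(\Gamma-\frac CK\Big)^2=T(1-\mathbb E\operatorname{tr}\Gamma^2)+\gamma\,\mathbb E\Big[\operatorname{tr}\frac{JC}K-\operatorname{tr}J\Gamma\Big].$$

The matrix $C/K$ is positive semidefinite with unit trace, so $\operatorname{tr}JC/K\le\lambda_1<\mu_J$. By Lemma 3, the last bracket is at most $1+\eta_N$. This proves (11).

*Part (b).* Complete the $u_k$ to an orthonormal basis, with $\chi_i=0$ for $i>r$. By the symmetries $u_i\to-u_i$, $\mathbb EJ$ is diagonal in this basis. Set $\kappa=\mathbb E\mu_J$. By (S10), the matrix $\gamma\,\mathbb E(\mu_J-J)$ has diagonal entries

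$$c_i=\gamma\kappa-\chi_i+Kp_i\ge0 .$$

Summing over $i$ shows that $\kappa\ge0$. By part (a), $\tilde q=O(K^{-1/2})$.

Let $\Delta=(\mu_J-J)-\mathbb E(\mu_J-J)$. Apply (F2) to $x^\top\Delta x$, for $x$ in a $\frac14$-net of the unit sphere with at most $9^N$ points. This gives $\mathbb E\|\Delta\|^2=O(1)$. By Cauchy–Schwarz, for any set $I$ of indices,

$$\sum_{i\in I}|u_i^\top\Delta\Gamma u_i|\le\|\Delta\|\Big(\sum_{i\in I}u_i^\top\Gamma u_i\Big)^{1/2}.$$

Lemma 3 bounds the trace norm of $(\mu_J-J)\Gamma-1/N$ by $\eta_N$. Taking diagonal entries in the basis $(u_i)$ and averaging, we get

$$\sum_{i>D}\Big|c_ip_i-\frac\gamma N\Big|=O\big(\eta_N+\sqrt{\tilde q}\,\big)=o(1),\qquad c_kp_k=O(1)\quad(k\le D). \tag{S13}$$

For $k\le D$, part (a) shows that $p_k$ is bounded away from zero. Hence $c_k=O(1)$, that is,

$$Kp_k=\chi_k-\gamma\kappa+O(1). \tag{S14}$$

Comparing with part (a) gives $\kappa=O(\sqrt K)$, so $\chi_D>\gamma\kappa$ for large $K$.

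For $i>D$, the nonnegative numbers $Kp_i$ and $c_i$ have difference $\chi_i-\gamma\kappa$. By (S13), their product is $o(K)$. Thus, uniformly in $i>D$,

$$Kp_i=(\chi_i-\gamma\kappa)_++o(\sqrt K),\qquad \gamma\kappa-c_i=\min(\chi_i,\gamma\kappa)+o(\sqrt K). \tag{S15}$$

Insert these estimates in (S13). Since $\tilde q=O(K^{-1/2})$ and $\sum_{i>D}\chi_i=K\delta_K=O(\sqrt K)$,

$$\gamma\kappa\tilde q-\gamma=\sum_{i>D}\min(\chi_i,\gamma\kappa)\,p_i+o(1)=\frac{\gamma\kappa}K\sum_{i>D}(\chi_i-\gamma\kappa)_++o(1).$$

In particular $\kappa\tilde q\ge1-o(1)$, so $\kappa$ is exactly of order $\sqrt K$. Divide by $\gamma\kappa$ and express $\tilde q$ through (S14):

$$\frac1\kappa+\frac1K\sum_k(\chi_k-\gamma\kappa)_+=1+o(K^{-1/2}).$$

As a function of $1/\kappa$, the left side has slope at least one, and it equals $1$ at $\nu_0$ by (7). Hence $1/\kappa=\nu_0+o(K^{-1/2})$, and so $\gamma\kappa=\gamma/\nu_0+o(\sqrt K)$. Equations (S14) and (S15) now give the claim. ∎
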